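\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Turnpike property and cheap controls]{Turnpike Property and Cheap Controls:\\ Uniform Rate and Logarithmic Peaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the turnpike property of a linear parabolic equation with localized control when the weight $\eps^2$ of the control in the cost tends to zero. The whole state is penalized, the domain is bounded and $C^2$, the lower-order coefficients are bounded, and the diffusion is uniformly elliptic and Lipschitz (bounded and measurable in one dimension).

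First, we prove an exponential turnpike estimate for the state and the weighted control. Its rate is independent of $\eps$, and its constant is at most of order $\sqrt{\log(1/\eps)}$. The logarithm affects only the initial layer and disappears for initial data in $H^s$, $s>0$.

Then, we show that the logarithm is sharp whenever the control region is separated from the rest of the domain by a nonempty interior Lipschitz interface: the $L^2$ operator norm of the optimal flow is comparable to $\sqrt{\log(1/t)}$ for $\eps\ll t\ll1$. This loss of uniformity does not occur in finite dimensions. Finally, both estimates for the state pass to the limit problem without control cost.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An optimal control problem has the exponential turnpike property when its solutions on a long interval $(0,T)$ stay within a distance $C(e^{-\mu t}+e^{-\mu(T-t)})$ of the optimal steady state. For linear-quadratic problems in infinite dimensions this was proved by Porretta and Zuazua \cite{PZ} and developed in \cite{TZZ,BP,GSS,GL}, among other works. Two hypotheses are at work: the system can be stabilized, and the cost penalizes the control as well as the state.

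Hern\'andez and Zuazua \cite{HZ} examined the first hypothesis along singular limits. They showed that $C$ and $\mu$ are uniform over families of parabolic equations that are uniformly null controllable, so that a tube of fixed width around the steady optima contains all the optimal trajectories. We ask the corresponding question about the second hypothesis. \emph{Does this uniform tube survive when the penalization of the control vanishes?}

There are good reasons to expect that it does. The equation does not change in this limit, so its null controllability is trivially uniform. A cheaper control lowers the optimal cost. Moreover, the answer is positive in finite dimensions, and also when the control acts on the whole domain (Remark \ref{rem:nopeak}). We prove that, for a control localized behind a Lipschitz interface, the answer is nevertheless negative. The rate $\mu$ is uniform, but the best constant $C$ diverges exactly like the square root of a logarithm.

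The limit we consider is known as the cheap control limit; see \cite{KS,JO} for ordinary differential equations and \cite{Lions73} for distributed systems. Francis and Glover \cite{FG} determined when the optimal states of a finite-dimensional system remain bounded in this limit. The opposite behavior is called \emph{peaking}. In infinite dimensions, Opmeer and Staffans \cite{OS} study existence and feedback representation for singular costs, and \cite{PSF} obtains an integral turnpike property for a singular cost attached to port-Hamiltonian systems. The exponential estimates in \cite{PZ,TZZ,BP,GSS,GL,HZ} concern a fixed coercive weight on the control. We are not aware of an earlier result that determines their dependence on this weight for a parabolic equation, or that exhibits logarithmic peaking.

\subsection{Problem formulation}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set of class $C^2$, and let $\omega\subset\Omega$ be open and nonempty. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. For $0<\eps\le1$ and $y_0,y_d\in L^2(\Omega)$, consider
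\begin{equation}\label{evol}
\min_{f\in L^2(\Omega\times(0,T))}\ \frac12\int_0^T\Big(\eps^2\|f(t)\|^2+\|y(t)-y_d\|^2\Big)dt,
\end{equation}
where $y$ solves
\begin{equation}\label{state}
\begin{cases}
y_t+\A y=\chi_\omega f&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\qquad \A y=-\diver(a\nabla y)+b\cdot\nabla y+py.
\end{equation}
The associated stationary problem is
\begin{equation}\label{stat}
\min\Big\{\tfrac12\big(\eps^2\|\overline f\|^2+\|\overline y-y_d\|^2\big)\ :\ (\overline y,\overline f)\in H^1_0(\Omega)\times L^2(\Omega),\ \A\overline y=\chi_\omega\overline f\Big\}.
\end{equation}

Fix $a_0,M>0$. We denote by $\mathscr C$ the class of real, measurable, time-independent coefficients $(a,b,p)$, with $a$ scalar, such that
\[
a\ge a_0,\qquad \|a\|_{L^\infty}+\|b\|_{L^\infty}+\|p\|_{L^\infty}\le M,\qquad\text{and}\quad \|\nabla a\|_{L^\infty}\le M\ \text{ if }n\ge2.
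\]
This covers both classes of coefficients treated in \cite{HZ}, including rapidly oscillating media in one dimension. The free dynamics may be unstable, and $\A$ may have a kernel. Set
\[
\ell_\eps(t)=\sqrt{\log\Big(e+\frac1{t+\eps}\Big)}.
\]

\begin{theorem}[Turnpike property with cheap controls]\label{thm:upper}
There exist $C,\mu>0$, depending only on $\Omega,\omega,a_0,M$, with the following property. For all $(a,b,p)\in\mathscr C$, $0<\eps\le1$, $T\ge1$ and $y_0,y_d\in L^2(\Omega)$, the optimal pairs of \eqref{evol} and \eqref{stat} satisfy
\begin{equation}\label{turnpike}
\|y(t)-\overline y\|+\eps\|f(t)-\overline f\|\le C\ell_\eps(t)e^{-\mu t}\|y_0\|+C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\|y_d\|
\end{equation}
for every $t\in[0,T]$. If $y_0\in H^s(\Omega)$ with $0<s<1/2$, then $\ell_\eps(t)\|y_0\|$ can be replaced by $C_s\|y_0\|_{H^s(\Omega)}$.
\end{theorem}

The control is measured in \eqref{turnpike} with the weight that it has in the cost. The target and the terminal layer cause no loss as $\eps\to0$. The only loss comes from rough initial data at small times.

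Our second result shows that this loss really occurs. Let $S^T_\eps(t)$ be the linear map $y_0\mapsto y(t)$ given by \eqref{evol} with $y_d=0$. We allow $T=\infty$, in which case $S^\infty_\eps$ is the closed-loop semigroup of the stationary Riccati feedback. We assume that
\begin{equation}\label{interface}
\begin{gathered}
\Sigma:=\partial\omega\cap\Omega\text{ is a nonempty compact subset of }\Omega,\text{ and near each point of }\Sigma\\
\text{the set }\omega\text{ is the region on one side of a Lipschitz graph.}
\end{gathered}
\end{equation}
This holds for every Lipschitz subdomain $\omega\Subset\Omega$ and, when $n=1$, for every interval $\omega\ne\Omega$.

\begin{theorem}[Logarithmic peaking]\label{thm:lower}
Assume \eqref{interface}. There exist $c,C>0$ and $K>1$, depending only on $\Omega,\omega,a_0,M$, such that for all $(a,b,p)\in\mathscr C$ and $1\le T\le\infty$,
\begin{equation}\label{peaking}
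c\sqrt{\log(1/t)}\le\|S^T_\eps(t)\|_{\mathcal L(L^2(\Omega))}\le C\sqrt{\log(1/t)}\qquad\text{whenever }K\eps\le t\le1/K.
\end{equation}
Moreover, $\sup_t\|S_\eps^T(t)\|_{\mathcal L(L^2(\Omega))}$ is comparable to $\sqrt{\log(1/\eps)}$ for $\eps\le K^{-2}$.
\end{theorem}

Thus every equation in the class peaks, including the one-dimensional heat equation with constant coefficients.

The feedback operator is unbounded as $\eps\to0$, so we do not use the Riccati decoupling of \cite{PZ,HZ}. Instead, we treat the optimality system as an elliptic problem in the time variable, whose interior estimates do not depend on $\eps$. The two time layers are controlled by monotone quantities built from time translations. These are finite-difference versions of the Rellich identity, used in the spirit of \cite{JK}.

The lower bound comes from the interface. For a suitable datum and all $\eps\ll t\ll1$, the optimal state carries a layer of width $\sqrt t$ along $\Sigma$ whose $L^2$ norm is of order one. The layers at $m$ dyadic times are almost orthogonal, so their sum has norm $O(\sqrt m)$. When they are used as initial data, however, they all generate the same thinner layer, and these $m$ copies add up.

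\subsection{Outline}
Section \ref{sec:prelim} collects the parabolic estimates and the optimality conditions. In Section \ref{sec:cons} we derive an integral turnpike property, pass to the limit $\eps=0$, and identify the optimal rate in the absence of drift. Theorems \ref{thm:upper} and \ref{thm:lower} are proved in Sections \ref{sec:upper} and \ref{sec:lower}, which do not rely on Section \ref{sec:cons}. Section \ref{sec:open} lists some open problems. Three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ are positive constants depending only on $\Omega,\omega,a_0,M$ and on any displayed index. We write $H=L^2(\Omega)$, $V=H^1_0(\Omega)$, $V'=H^{-1}(\Omega)$, and also use $\|\cdot\|$ and $(\cdot,\cdot)$ in $H\times H$. A prime on a function of time denotes its derivative.

The operators $\A$, $\A^*=-\diver(a\nabla\,\cdot)-\diver(b\,\cdot)+p$ and $A=-\diver(a\nabla\,\cdot)$ map $V$ into $V'$. Their domains consist of the elements of $V$ mapped into $H$. In particular $A$ is self-adjoint and $D(\A)=D(A)$. We fix $\kappa\ge M+1$, depending only on $a_0$ and $M$, such that
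\[
\langle(\A+\kappa)v,v\rangle\ge c\|v\|_V^2\qquad(v\in V).
\]
It is convenient to put
\[
B=\eps^{-1}\chi_\omega,\qquad u=\eps f,\qquad [q]=\big(\|\A^*q\|^2+\|Bq\|^2\big)^{1/2}\quad(q\in D(\A^*)).
\]

\subsection{Uniform observability and regularity}
We use the following known result. It is the dual form of uniform null controllability, as recorded in \cite[Theorems 2.1 and 2.2]{HZ}. See \cite{FI,IY} for Lipschitz $a$, and \cite{AE} for $n=1$.

\begin{theorem}[Uniform observability]\label{thm:obs}
For $(a,b,p)\in\mathscr C$, every solution of $-\zeta'+\A^*\zeta=0$ on $[0,1/8]$ satisfies $\|\zeta(0)\|^2\le C\int_0^{1/8}\|\chi_\omega\zeta\|^2dt$.
\end{theorem}

The next estimates are standard. Their proof is recalled in Appendix \ref{app:par}.

\begin{lemma}\label{lem:par}
For $k\ge0$ and $0<t\le1$ we have $\|\partial_t^ke^{-t\A^*}\|_{\mathcal L(H)}\le C_kt^{-k}$. Moreover, let $-\zeta'+\A^*\zeta=F$ on $I=[\alpha,\beta]$, where $F\in L^2(I;H)$ and $|I|\le1$. Then
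\begin{align}
\|\zeta'\|_{L^2(I;H)}+\sup_I\|\zeta\|_V&\le C\|F\|_{L^2(I;H)}&&\text{if }\zeta(\beta)=0,\label{maxreg}\\
\|\zeta(\alpha)\|^2&\le C\int_I\big(\|\chi_\omega\zeta\|^2+\|F\|^2\big)dt&&\text{if }|I|=1/8.\label{obs}
\end{align}
\end{lemma}

Applying \eqref{obs} to a function that is constant in time, and using $\eps\le1$, we get
\begin{equation}\label{hautus}
\|q\|\le C[q]\qquad(q\in D(\A^*)).
\end{equation}

\subsection{Optimality conditions}
Problem \eqref{evol} has a unique solution. It is characterized by $u=-B\psi$, where $-\psi'+\A^*\psi=y-y_d$ and $\psi(T)=0$; see \cite[Chapter III]{Lions71}.

\begin{lemma}\label{lem:stat}
Problem \eqref{stat} has a unique solution. With $\overline u=\eps\overline f$, there is $\overline\psi\in D(\A^*)$ such that
\[
\overline u=-B\overline\psi,\qquad\A^*\overline\psi=\overline y-y_d,\qquad\|\overline y\|^2+\|\overline u\|^2+[\overline\psi]^2=\|y_d\|^2.
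\]
\end{lemma}

\begin{proof}
By \eqref{hautus}, the subspace $\{(\A^*q,-Bq):q\in D(\A^*)\}$ is closed in $H\times H$. Its orthogonal complement consists of the pairs $(y,u)$ with $y\in D(\A)$ and $\A y=Bu$. The statement is the corresponding orthogonal decomposition of $(y_d,0)$.
\end{proof}

For $y_d=0$ and fixed $\eps$, null controllability makes the infinite-horizon cost finite. By the classical theory \cite[Chapter 6]{CZ}, there is a bounded, symmetric, nonnegative Riccati operator $\hat E_\eps$ such that, as $T\to\infty$, the optimal state and adjoint converge in $H$, locally uniformly in time, to
\begin{equation}\label{riccati}
y(t)=S_\eps^\infty(t)y_0=e^{-t(\A+B^2\hat E_\eps)}y_0,\qquad\psi(t)=\hat E_\eps y(t).
\end{equation}
With $u=-B\psi$, one has $\int_0^\infty(\|y\|^2+\|u\|^2)dt=(\hat E_\eps y_0,y_0)$.

\section{Some consequences of the main results}\label{sec:cons}

In this section the coefficients belong to $\mathscr C$.

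\subsection{Uniform integral turnpike property}
Since $\ell_\eps\le\ell_0$ and $\ell_0$ is integrable near $t=0$, the peaking disappears when \eqref{turnpike} is integrated in time.

\begin{corollary}\label{cor:int}
For all $0<\eps\le1$ and $T\ge1$,
\[
\int_0^T\big(\|y(t)-\overline y\|+\eps\|f(t)-\overline f\|\big)dt\le C\big(\|y_0\|+\|y_d\|\big).
\]
\end{corollary}

\subsection{The problem without control cost}
For $\eps=0$ the infimum need not be attained by a square integrable control. We define $y^0$ as the projection of $y_d$ onto the closure, in $L^2(0,T;H)$, of the affine space of solutions of \eqref{state}. Likewise, $\overline y^0$ is the projection of $y_d$ onto the closure in $H$ of the space of steady states. Denote by $y^\eps$ and $\overline y^\eps$ the optimal states for $\eps>0$.

\begin{corollary}[Turnpike and peaking at $\eps=0$]
Let $1\le T<\infty$. As $\eps\to0$, we have $\overline y^\eps\to\overline y^0$ in $H$, and $y^\eps(t)\to y^0(t)$ in $H$ locally uniformly in $(0,T)$. For $0<t<T$,
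\[
\|y^0(t)-\overline y^0\|\le C\ell_0(t)e^{-\mu t}\|y_0\|+C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\|y_d\|.
\]
If \eqref{interface} holds and $y_d=0$, the map $S_0^T(t):y_0\mapsto y^0(t)$ satisfies \eqref{peaking} for $0<t\le1/K$, and $\limsup_{t\to0}\|y^0(t)\|=\infty$ for all $y_0$ in a dense $G_\delta$ subset of $L^2(\Omega)$.
\end{corollary}

\begin{proof}
Comparison with an arbitrary fixed control shows that $y^\eps$ is a minimizing family for the distance from $y_d$ to the affine space above. By Pythagoras' theorem, $y^\eps\to y^0$ in $L^2(0,T;H)$. The same argument applies to $\overline y^\eps$.

By Duhamel's formula, Corollary \ref{cor:int}, Lemma \ref{lem:stat} and \eqref{hautus}, the differences $\psi^\eps-\overline\psi^\eps$ are bounded on $[0,T]$ uniformly in $\eps$. Lemma \ref{lem:int} below then makes $y^\eps$ equicontinuous on compact subsets of $(0,T)$. Hence the convergence is locally uniform, and \eqref{turnpike} passes to the limit.

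For $0<t\le1/2$, estimates \eqref{smoothing} and \eqref{decayA} below give $\|S_\eps^T(t)y_0\|\le Ct^{-1/2}\|y_0\|_{V'}$. Since $H$ embeds compactly in $V'$, it follows that $S^T_\eps(t)\to S^T_0(t)$ in operator norm. So \eqref{peaking} passes to the limit as well. The last assertion follows from the Banach--Steinhaus theorem.
\end{proof}

\subsection{The optimal rate in the absence of drift}
In finite dimensions, the closed-loop eigenvalues that stay bounded in the cheap control limit are determined by the zeros of the system \cite{KS}. When $b=0$, the analogous limit here is a fourth-order eigenvalue problem.

\begin{proposition}
Assume that $b=0$ and that $\omega$ is not dense in $\Omega$. Let $\mu_\eps=\min\{[q]:q\in D(\A),\ \|q\|=1\}$. Then
\[
e^{-\mu_\eps t}\le\|S^\infty_\eps(t)\|_{\mathcal L(H)}\le C\ell_\eps(t)e^{-\mu_\eps t}\qquad(t\ge0),
\]
and, as $\eps\downarrow0$,
\[
\mu_\eps\uparrow\mu_0:=\min\{\|\A q\|:q\in D(\A),\ \|q\|=1,\ q=0\text{ in }\omega\}<\infty.
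\]
\end{proposition}

For instance, if $\A=-\Delta$ and $\omega=\Omega\setminus\overline D$ with $D\Subset\Omega$ smooth, then $\mu_0^2$ is the first eigenvalue of the clamped plate $D$.

\begin{proof}
A bump function supported outside $\overline\omega$ shows that $\mu_\eps\le\mu_0\le C$. If $n=1$, we take it smooth in the variable $\xi=\int dx/a$. The convergence follows from monotonicity and the compactness of $D(\A)\subset H$.

Let $G=(\A^2+B^2)^{1/2}$. It has compact resolvent, and its first eigenvalue $\mu_\eps$ is positive by \eqref{hautus}. Let $(y,\psi)$ be as in \eqref{riccati}. Both components tend to zero as $t\to\infty$, by Theorem \ref{thm:upper}. If $Gq=\nu q$, then
\[
(\psi,q)''=(\psi'+y,\A q)+(B\psi,Bq)=(\A\psi,\A q)+(B\psi,Bq)=\nu^2(\psi,q).
\]
Hence $\psi(t)=e^{-tG}\psi(0)$, where $\|\psi(0)\|\le C\|y_0\|$ by \eqref{psiV} and \eqref{decayA}. The upper bound follows from \eqref{interior} for $t\ge1/2$, and from Theorem \ref{thm:upper} for $t\le1/2$.

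Conversely, let $Gq=\mu_\eps q$ with $q\neq0$. Then $\psi=e^{-\mu_\eps t}q$ and $y=(\mu_\eps+\A)\psi$ form a decaying solution of the optimality system. Applying \eqref{green} and \eqref{obs} to the difference, we see that it coincides with the solution \eqref{riccati} having the same initial state. Thus $y(0)\ne0$ and $S_\eps^\infty(t)y(0)=e^{-\mu_\eps t}y(0)$.
\end{proof}

\begin{remark}[Small diffusivity]
After the change of time $t=\eps\tau$, problem \eqref{evol} becomes the problem of \cite{HZ}, with unit control weight, coefficients $(\eps a,\eps b,\eps p)$ and horizon $T/\eps$. Thus, for $y_\tau-\eps\Delta y=\chi_\omega u$ and horizons at least $1/\eps$, the turnpike estimate holds with rate $\mu\eps$. Under \eqref{interface}, its best constant is comparable to $\sqrt{\log(1/\eps)}$ as $\eps\to0$.
\end{remark}

\section{Proof of the turnpike estimate}\label{sec:upper}

We call \emph{extremal} on an interval $I$ a pair $(y,\psi)\in C(I;H)^2\cap L^2_{\rm loc}(I;V)^2$ solving
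\begin{equation}\label{system}
y'+\A y=-B^2\psi,\qquad-\psi'+\A^*\psi=y.
\end{equation}
We always write $u=-B\psi$ and let $Z$ be the element of $H\times H$ with components $y$ and $u$. Linear combinations, time translations and time convolutions of extremals are extremals. Any two extremals satisfy
\begin{equation}\label{green}
\frac d{dt}(y_1,\psi_2)=-(Z_1,Z_2).
\end{equation}

\subsection{Interior estimates}

\begin{lemma}\label{lem:int}
Extremals are smooth in time in the interior of their interval, and their derivatives are extremals. For an extremal on $I=[t-r,t+r]$, with $0<r\le1/2$, and for $k\ge0$,
\begin{equation}\label{interior}
r^k\|\psi^{(k)}(t)\|+r^{k+1}\|Z^{(k)}(t)\|\le C_k\Big(\frac1r\int_I\|\psi\|^2\Big)^{1/2}.
\end{equation}
If $\int_I\|Z\|^2\le N^2r$ and $\sup_I\|\psi-P\|\le Nr$ for some affine function $P:I\to H$, then
\begin{equation}\label{affine}
r^k\|Z^{(k)}(t)\|+r^{k+1}\|\psi^{(k+2)}(t)\|\le C_kN.
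\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ be a smooth function of time supported in the interior of $I$. By \eqref{green}, $\int\eta^2\|Z\|^2=2\int\eta\eta'(y,\psi)$. Also, $\eta\psi$ solves the adjoint equation with source $\eta y-\eta'\psi$. The Cauchy--Schwarz inequality and \eqref{maxreg} give
\[
\int_I\eta^2\big(\|Z\|^2+\|\psi'\|^2\big)\le C\int_I|\eta'|^2\|\psi\|^2.
\]
We apply this on nested intervals to time mollifications of the extremal and to their derivatives. The Sobolev inequality in time then yields the smoothness and \eqref{interior}.

For \eqref{affine}, let $\varrho\ge0$ be a standard even mollifier supported in $[-r/2,r/2]$. The pair $(y,\psi)-\varrho*(y,\psi)$ is an extremal on $[t-r/2,t+r/2]$. Since $\varrho*P=P$, its second component is bounded by $2Nr$. By \eqref{interior}, it satisfies \eqref{affine}. So does the pair $\varrho*(y,\psi)$, because $(\varrho*Z)^{(k)}=\varrho^{(k)}*Z$ and $(\varrho*\psi)^{(k+2)}=\varrho^{(k+2)}*(\psi-P)$.
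\end{proof}

\begin{lemma}\label{lem:unit}
Consider an extremal on $[0,1]$, and put $Q=(\int_0^1\|Z\|^2)^{1/2}$. Then
\begin{align}
\sup_{[0,3/4]}\|\psi\|_V+\|\psi'\|_{L^2(0,3/4;H)}&\le CQ,\label{psiV}\\
\|\psi^{(k)}(t)\|+\|Z^{(k)}(t)\|&\le C_kQ&&(1/8\le t\le5/8),\label{middle}\\
\|Z(t)\|&\le Ct^{-1/2}Q&&(0<t\le1/2),\label{smoothing}\\
\|\chi_\omega\psi(t)\|&\le C\sqrt\eps\,Q&&(0\le t\le1/2),\label{trace}\\
\|Z(t)\|&\le C\|y(0)\|+C(t+\eps)^{-1/2}Q&&(0\le t\le1/2).\label{high}
\end{align}
\end{lemma}

\begin{proof}
Since $\|\chi_\omega\psi\|=\eps\|u\|\le\|u\|$, estimate \eqref{obs} gives $\|\psi\|\le CQ$ on $[0,7/8]$. Applying \eqref{maxreg} to $\eta\psi$, with $\eta=1$ on $[0,3/4]$ and $\eta(7/8)=0$, we obtain \eqref{psiV}. Then \eqref{middle} follows from \eqref{interior}.

Applying \eqref{interior} to $(y',\psi')$ with $r=t/2$ gives $\|Z'(t)\|\le Ct^{-3/2}Q$. Integration from $t$ to $1/2$ proves \eqref{smoothing}. With $h=\eps/4$,
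\[
\|\chi_\omega\psi(t)\|\le\frac1h\int_t^{t+h}\|\chi_\omega\psi\|+\int_t^{t+h}\|\psi'\|\le C\big(\eps h^{-1/2}+h^{1/2}\big)Q,
\]
which is \eqref{trace}.

For $t\ge\eps$, \eqref{high} follows from \eqref{smoothing}. For $t\le\eps$, the bound on $u$ follows from \eqref{trace}, and Duhamel's formula gives
\[
\|y(t)\|\le C\|y(0)\|+C\eps^{-1}\int_0^t\|u\|\le C\|y(0)\|+C\eps^{-1/2}Q.\qedhere
\]
\end{proof}

\subsection{The initial and terminal layers}
The following proposition is the main step.

\begin{proposition}\label{prop:layers}
Consider an extremal on $[0,1]$, with $Q$ as in Lemma \ref{lem:unit}.
\begin{enumerate}
\item Suppose that $y(0)=g\in V$ and $\A g=F+Bv$, with $F\in V'$ and $v\in H$. Put
\[
N^2=\|g\|^2+\|v\|^2+\|F\|_{V'}Q+Q^2.
\]
Then, for $0<t\le1/2$ and $k\ge0$,
\begin{equation}\label{initial}
t^k\|Z^{(k)}(t)\|+t^{k+1}\|\psi^{(k+2)}(t)\|\le C_kN.
\end{equation}
\item Suppose that $\psi(1)=q\in D(\A^*)$. Then $\|Z(t)\|\le C([q]+Q)$ for $1/2\le t\le1$.
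\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1: averages near $t=0$.} For $0<h\le1/8$, define
\[
\Phi_h(t)=2\big(y(t),\psi(t)-\psi(t+h)\big)-\int_t^{t+h}\|Z\|^2.
\]
Identity \eqref{green}, applied to the extremal and its translate, gives
\[
\Phi_h'(t)=-\|Z(t+h)-Z(t)\|^2\le0.
\]
Hence $\Phi_h(0)\ge\Phi_h(1/2)\ge-ChQ^2$ by \eqref{middle}. Using the adjoint equation, we obtain
\begin{align*}
\int_0^h\|Z\|^2&\le2\big(g,\psi(0)-\psi(h)\big)+ChQ^2\\
&=2\int_0^h\big((g,y)+(v,u)-\langle F,\psi\rangle\big)dt+ChQ^2.
\end{align*}
Young's inequality and \eqref{psiV} yield
\begin{equation}\label{average}
\int_0^h\|Z\|^2\le CN^2h\qquad(0<h\le1),
\end{equation}
the case $h\ge1/8$ being trivial.

{\bf Step 2: pointwise bounds near $t=0$.} By \eqref{middle} we may assume $t\le1/8$. For $0\le s\le2t$, write $\psi=\psi_1+\psi_2$, where
\begin{align*}
\psi_1(s)&=\int_s^{4t}e^{-(\sigma-s)\A^*}y(\sigma)\,d\sigma,\\
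\psi_2(s)&=\int_{4t}^{3/4}e^{-(\sigma-s)\A^*}y(\sigma)\,d\sigma+e^{-(3/4-s)\A^*}\psi(3/4).
\end{align*}
By \eqref{average}, $\|\psi_1(s)\|\le CNt$. Lemma \ref{lem:par} and \eqref{average}, used on dyadic intervals, give
\[
\|\psi_2''(s)\|\le C\int_{4t}^{3/4}\frac{\|y(\sigma)\|}{\sigma^2}\,d\sigma+CQ\le\frac{CN}t.
\]
Thus $\psi$ is within $CNt$ of an affine function on $[0,2t]$. Now \eqref{affine} with $r=t$ proves \eqref{initial}.

{\bf Step 3: the terminal layer.} For $0<h\le1/8$, the function
\[
\Psi_h(t)=\int_{t-h}^t\|Z\|^2-2\big(y(t-h)-y(t),\psi(t)\big)
\]
has derivative $-\|Z(t)-Z(t-h)\|^2$. Hence $\Psi_h(1)\le\Psi_h(1/2)\le ChQ^2$. By the state equation,
\[
\int_{1-h}^1\|Z\|^2\le2\int_{1-h}^1\big((y,\A^*q)-(u,Bq)\big)dt+ChQ^2.
\]
With $N=[q]+Q$, we deduce that $\int_{1-h}^1\|Z\|^2\le CN^2h$ for all $h\le1$.

The function $\psi-q$ solves the adjoint equation with source $y-\A^*q$ and vanishes at time $1$. Therefore $\|\psi(s)-q\|\le CN(1-s)$. We conclude by \eqref{affine}, with $r=1-t$ and $P=q$, and by continuity at $t=1$.
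\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
By \eqref{green}, an extremal on $[0,T]$ is determined by its data $y(0)$ and $\psi(T)$. The pair $(y-\overline y,\psi-\overline\psi)$ is the sum of three extremals, with data
\[
(y_0,0),\qquad(-\overline y,0),\qquad(0,-\overline\psi).
\]
The first two exist because they solve \eqref{evol} with zero target, and the third is obtained by subtraction. We estimate them separately.

{\bf Step 1: exponential decay.} We argue as in Saint-Venant's principle \cite{Toupin}. By \eqref{middle}, every extremal satisfies
\begin{equation}\label{flux}
\big|\big(y(t+\tfrac12),\psi(t+\tfrac12)\big)\big|\le C\int_t^{t+1}\|Z\|^2\qquad(0\le t\le T-1).
\end{equation}

For data $(g,0)$, put $\mathsf E(t)=\int_t^T\|Z\|^2=(y(t),\psi(t))$. By \eqref{psiV}, $\mathsf E(0)\le C\|g\|_{V'}\mathsf E(0)^{1/2}$. By \eqref{flux}, $\mathsf E(t+1)\le\mathsf E(t+\frac12)\le C(\mathsf E(t)-\mathsf E(t+1))$. Iterating, we find $\mu>0$ such that
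\begin{equation}\label{decayA}
\int_t^T\|Z\|^2\le Ce^{-2\mu t}\|g\|_{V'}^2.
\end{equation}

For data $(0,q)$ with $q\in D(\A^*)$, put $\mathsf E(t)=\int_0^t\|Z\|^2=-(y(t),\psi(t))$. We have
\[
(y(T),q)=\int_{T-1}^T\Big((y,q)+(t-T+1)\big((u,Bq)-(y,\A^*q)\big)\Big)dt,
\]
so \eqref{hautus} gives $\mathsf E(T)\le C[q]\mathsf E(T)^{1/2}$. By \eqref{flux}, $\mathsf E(t)\le C(\mathsf E(t+1)-\mathsf E(t))$. Therefore
\begin{equation}\label{decayB}
\int_0^t\|Z\|^2\le Ce^{-2\mu(T-t)}[q]^2.
\end{equation}

For $1/2\le t\le T-1/2$ we apply \eqref{middle} on $[t-\frac12,t+\frac12]$. For $t\ge T-1/2$ we apply Proposition \ref{prop:layers}(2) on $[T-1,T]$. Together with \eqref{decayA}, \eqref{decayB} and Lemma \ref{lem:stat}, this proves \eqref{turnpike} for $t\ge1/2$, without the factor $\ell_\eps$.

{\bf Step 2: the target for $t\le1/2$.} We use Proposition \ref{prop:layers}(1) with $F=0$. We take $v=-\overline u$ for the data $(-\overline y,0)$, and $v=0$ for the data $(0,-\overline\psi)$. In both cases $N\le C\|y_d\|$, so $\|Z(t)\|\le C\|y_d\|$.

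{\bf Step 3: the initial datum for $t\le1/2$.} For data $(g,0)$, \eqref{decayA} gives $Q\le C\|g\|_{V'}$. Proposition \ref{prop:layers}(1) with $F=\A g$, and estimate \eqref{high}, give respectively
\begin{equation}\label{twobounds}
\|Z(t)\|^2\le C\|g\|_V\|g\|_{V'},\qquad\|Z(t)\|\le C\|g\|+C(t+\eps)^{-1/2}\|g\|_{V'}.
\end{equation}
We combine them by a frequency splitting of Brezis--Gallou\"et type \cite{BG}. Let $g_0=\mathbf 1_{[0,1)}(A)y_0$ and $g_j=\mathbf 1_{[2^{j-1},2^j)}(A)y_0$ for $j\ge1$. The norms of $V$ and $V'$ are uniformly equivalent to $\|(1+A)^{\pm1/2}\cdot\|$, so $\|g_j\|_V\|g_j\|_{V'}\le C\|g_j\|^2$.

Let $J\ge0$ be the least integer with $2^{-J}\le t+\eps$. We use the first bound in \eqref{twobounds} for $g_0,\dots,g_J$. We use the second for $\sum_{j>J}g_j$, whose norm in $V'$ is at most $C2^{-J/2}\|y_0\|$. The extremal with data $(y_0,0)$ thus satisfies
\[
\|Z(t)\|\le C\sum_{j=0}^J\|g_j\|+C\|y_0\|\le C\sqrt{J+1}\,\|y_0\|\le C\ell_\eps(t)\|y_0\|.
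\]
Finally, for $0<s<1/2$ we have $[H,V]_s=H^s(\Omega)$, and hence $\sum_j\|g_j\|\le C_s\|(1+A)^{s/2}y_0\|\le C_s\|y_0\|_{H^s(\Omega)}$.
\end{proof}

\begin{remark}[Cases without peaking]\label{rem:nopeak}
Let $y_d=0$ and $1\le T\le\infty$, and suppose that $y_0$ vanishes outside $\omega$. Then $Q^2\le(y_0,\psi(0))\le C\sqrt\eps\,\|y_0\|Q$ by \eqref{trace}. So \eqref{high} and \eqref{smoothing} give
\begin{equation}\label{inside}
\|S_\eps^T(t)y_0\|\le C\min\{1,\sqrt{\eps/t}\}\,\|y_0\|\qquad(0<t\le1/2).
\end{equation}
In particular, there is no peaking if $\omega=\Omega$. There is none either for a controllable finite-dimensional system with the same cost, since the first bound in \eqref{twobounds} then holds, with the same proof, with $V=H=V'$.
\end{remark}

\section{Proof of the logarithmic peaking}\label{sec:lower}

In this section we assume \eqref{interface} and use the weight
\[
d(x)=\dist(x,\omega)+\sqrt\eps.
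\]
Note that $|\nabla d|\le1$, $d\le C$ and $d^2B=\chi_\omega$.

We need two stationary estimates, proved in Appendices \ref{app:hardy} and \ref{app:weight}. The second is deduced from the first by conjugation with a small power of the distance. This is a familiar way of deriving boundary decay from a Hardy inequality; compare \cite{Davies}.

\begin{lemma}\label{lem:hardy}
Every $\varphi\in D(\A^*)$ satisfies $\|d^{-2}\varphi\|+\|d^{-1}\nabla\varphi\|\le C[\varphi]$.
\end{lemma}

\begin{lemma}\label{lem:weight}
There is $\theta\in(0,1/2)$, depending only on $\Omega,\omega,a_0,M$, with the following property. If $z\in D(\A)$ and $\varphi\in D(\A^*)$ satisfy $\A^*\varphi=z+F_1$ and $\A z+B^2\varphi=F_2$, then
\[
\|d^{-\theta}z\|^2+\|d^{-\theta}B\varphi\|^2\le C\big(\|d^{-\theta}F_1\|^2+\|F_2\|\,\|d^{-2\theta}\varphi\|\big).
\]
\end{lemma}

We work first with $T=\infty$ and write $S=S_\eps^\infty$. Consider the functions
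\[
g=(\A+\kappa)^{-1}\chi_\omega,\qquad g_*=(1-\chi_\omega)g.
\]
Since $\kappa+p\ge1$, the maximum principle gives $0\le g\le1$. By coercivity,
\[
\int_\omega g\ge c\|g\|_V^2\ge c\|\chi_\omega\|_{V'}^2.
\]
Hence the integral of $g$ over some fixed compact subset of $\Omega$ is bounded below. As $g$ is a nonnegative supersolution, the weak Harnack inequality \cite[Theorem 8.18]{GT}, applied along chains of balls, bounds $g$ from below on a fixed ball compactly contained in $\Omega\setminus\overline\omega$. Therefore
\begin{equation}\label{gstar}
\|g_*\|\ge c.
\end{equation}
Let $y(t)=S(t)g$ and $\psi=\hat E_\eps y$. The layer described in the introduction is
\[
w(t)=y(t)-g_*.
\]

\begin{proposition}[The interface layer]\label{prop:bubble}
For $\eps\le t\le1/2$,
\begin{equation}\label{localized}
\|y'(t)\|\le\frac Ct,\qquad\|d^{-\theta}w(t)\|\le Ct^{-\theta/2},\qquad\|d^{\theta}w(t)\|\le Ct^{\theta/2}.
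\end{equation}
Moreover, there are $c_1>0$ and $K_1\ge2$, depending only on $\Omega,\omega,a_0,M$, such that
\begin{equation}\label{mass}
\|w(t)\|\ge c_1\qquad(K_1\eps\le t\le1/K_1).
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1: the layer is not thinner than $\sqrt t$.} Letting $T\to\infty$ in \eqref{decayA} gives $Q\le C$. Also $\|g\|+\|\A g\|\le C$. By Proposition \ref{prop:layers}(1), for $0<t\le1/2$,
\[
\|Z^{(k)}(t)\|\le C_kt^{-k}\quad(k\ge0),\qquad\|\psi^{(k)}(t)\|\le C_kt^{1-k}\quad(k\ge2).
\]
In particular, $\|w(t)\|\le C$ and the first bound in \eqref{localized} holds. Differentiating \eqref{system}, we get
\begin{equation}\label{diffsystem}
\A^*\psi^{(k)}=y^{(k)}+\psi^{(k+1)},\qquad\A y^{(k)}+B^2\psi^{(k)}=-y^{(k+1)}.
\end{equation}
Thus $[\psi^{(k)}(t)]\le C_kt^{-k}$ for $k\ge2$. Lemma \ref{lem:hardy} and H\"older's inequality give
\begin{equation}\label{weightedpsi}
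\|d^{-\alpha}\psi^{(k)}(t)\|\le C_kt^{1-k-\alpha/2}\qquad(k\ge2,\ 0\le\alpha\le2).
\end{equation}
Applying Lemma \ref{lem:weight} to \eqref{diffsystem} with $k=2$, we obtain
\[
\|d^{-\theta}Z''(t)\|\le Ct^{-2-\theta/2}.
\]
At $t=1/2$, the same two lemmas and \eqref{middle} bound $d^{-\theta}Z$, $d^{-\theta}Z'$ and $d^{-1}\psi'$ by $C$. We integrate the last estimate twice, and \eqref{weightedpsi} with $k=2$, $\alpha=1$ once. This gives
\begin{equation}\label{nonconc}
\|d^{-\theta}Z(t)\|\le Ct^{-\theta/2},\qquad\|d^{-1}\psi'(t)\|\le Ct^{-1/2}.
\end{equation}
Since $g_*$ is bounded and vanishes in $\omega$, and since $2\theta<1$, condition \eqref{interface} gives $\|d^{-\theta}g_*\|\le C$. The second bound in \eqref{localized} follows. As $u$ vanishes outside $\omega$, we also obtain
\begin{equation}\label{usmall}
\|u(t)\|^2\le C(\eps/t)^\theta.
\end{equation}

{\bf Step 2: the layer is not wider than $\sqrt t$.} The function $v=y-g$ solves $v'+\A v=Bu-\A g$ with $v(0)=0$. Ellipticity and Young's inequality give $\langle\A v,d^4v\rangle\ge-C\|dv\|^2$, and $\|dv\|^2\le\|v\|\|d^2v\|$. Testing with $d^4v$ and using $d^2B=\chi_\omega$, we find
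\[
\frac12\frac d{dt}\|d^2v\|^2\le C\big(\|v\|+\|u\|+\|\A g\|\big)\|d^2v\|\le C\|d^2v\|.
\]
Hence $\|d^2v(t)\|\le Ct$. Since $w=v+\chi_\omega g$, it follows that $\|d^2w(t)\|\le Ct$ for $t\ge\eps$. H\"older's inequality gives the third bound in \eqref{localized}, and also
\begin{equation}\label{dv}
\|d\,(y(t)-g)\|\le\|dw(t)\|+C\sqrt\eps\le C\sqrt t\,\|w(t)\|^{1/2}+C\sqrt\eps.
\end{equation}

{\bf Step 3: the layer does not vanish.} By \eqref{green} and the symmetry of $\hat E_\eps$, we have $\|Z\|^2=-2(y,\psi')$. We write $y=g+(y-g)$ and use the adjoint equation and $\A g=\chi_\omega-\kappa g$. The result is
\begin{equation}\label{key}
2(g,y)-\|y\|^2=\|u\|^2+2(y-g,\psi')+2(\chi_\omega,\psi)-2\kappa(g,\psi).
\end{equation}
Since $y=g_*+w$ and $(g,g_*)=\|g_*\|^2$, the left-hand side is at least $\|g_*\|^2-C\|w\|$.

On the right-hand side, the first term is bounded by \eqref{usmall}. By \eqref{nonconc} and \eqref{dv}, the second is at most $C\|w\|^{1/2}+C\sqrt{\eps/t}$. The third is at most $C\eps\|u\|\le C\eps$. For the fourth, \eqref{psiV} and $\hat E_\eps\ge0$ give
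\[
(g,\psi(t))\ge(g,\hat E_\eps g)-C\sqrt t\ge-C\sqrt t.
\]
Altogether, for $\eps\le t\le1/2$,
\[
\|g_*\|^2\le C\|w(t)\|^{1/2}+C(\eps/t)^\theta+C\sqrt t.
\]
In view of \eqref{gstar}, this proves \eqref{mass}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
The upper bounds follow from Theorem \ref{thm:upper}, letting $T\to\infty$ for the infinite horizon.

Let $K\eps\le t\le1/K$, where $K\ge\max\{K_1,8\}$ will be taken large. Set
\[
m=\Big\lfloor\log_2\frac1{4t}\Big\rfloor,\qquad t_j=2^jt,\qquad z=\sum_{j=1}^mw(t_j).
\]
For $i\le j$, \eqref{localized} gives
\[
|(w(t_i),w(t_j))|\le\|d^\theta w(t_i)\|\,\|d^{-\theta}w(t_j)\|\le C2^{-\theta(j-i)/2}.
\]
Therefore $\|z\|\le C\sqrt m$.

On the other hand, $w(t_j)=S(t_j)g-g+\chi_\omega g$. The semigroup property yields
\[
S(t)w(t_j)=-w(t)+w(t_j)+\big(y(t+t_j)-y(t_j)\big)+S(t)(\chi_\omega g).
\]
The first term does not depend on $j$. The third has norm at most $C2^{-j}$ by \eqref{localized}, and the fourth at most $CK^{-1/2}$ by \eqref{inside}. Summing over $j$ and using \eqref{mass}, we obtain
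\[
\|S(t)z\|\ge m\big(c_1-CK^{-1/2}\big)-C\sqrt m-C\ge\frac{c_1m}2
\]
if $K$, and hence $m$, is large enough. Thus $\|S(t)\|_{\mathcal L(H)}\ge c\sqrt m$, which is the lower bound for $T=\infty$.

Now let $1\le T<\infty$. The difference of the optimal extremals with horizons $T$ and $\infty$ and the same datum $y_0$ has zero initial state. It satisfies $Q\le C\|y_0\|$ by \eqref{decayA}. By Proposition \ref{prop:layers}(1),
\[
\|S^T_\eps(t)-S(t)\|_{\mathcal L(H)}\le C\qquad(0\le t\le1/2).
\]
Increasing $K$ once more proves \eqref{peaking}. For the last assertion, take $t=K\eps$, which is at most $\sqrt\eps$ when $\eps\le K^{-2}$.
\end{proof}

\section{Further comments and open problems}\label{sec:open}

In the cheap control limit, uniform null controllability gives a uniform turnpike rate and a uniform integral turnpike property. Under \eqref{interface}, it does not give a uniform tube for $L^2$ data. The following questions remain open.

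\begin{enumerate}
\item Theorem \ref{thm:upper} holds for every nonempty open $\omega$, while the lower bound uses \eqref{interface}. We do not treat interfaces that reach $\partial\Omega$. We also do not know whether an irregular $\omega$ can produce a slower divergence.

\item For a smooth interface and smooth coefficients, does $\|S_0^T(t)\|^2/\log(1/t)$ converge as $t\to0$? Since the layer concentrates on $\Sigma$, a limit might be independent of the geometry.

\item Our cost penalizes the state in all of $\Omega$, and Lemma \ref{lem:int} depends on this. It would be interesting to find the size of the peaking when the state is penalized only in a subdomain, and for wave equations.
\end{enumerate}

\appendix
\section{Proof of technical results}

\subsection{Proof of Lemma \ref{lem:par}}\label{app:par}
The operator $\A^*+\kappa$ is associated with a form that is bounded and coercive, uniformly in $\mathscr C$. This gives the analytic semigroup bounds. It also gives $\|\tau(i\tau+\A^*+\kappa)^{-1}\|_{\mathcal L(H)}\le C$ for $\tau\in\R$, and the bound on $\zeta'$ in \eqref{maxreg} follows from Plancherel's theorem.

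For the bound in $V$, let $z\in H$ and $v(t)=e^{-t\A}(\A+\kappa)^{-1}z$. Then $\|v(0)\|_V\le C\|z\|_{V'}$ and $v'+Av=-b\cdot\nabla v-pv$. Multiplying by $Av$ and using Gronwall's lemma, we get
\[
\sup_{[0,1]}\|v\|_V^2+\int_0^1\|Av\|^2\le C\|z\|_{V'}^2.
\]
Since $e^{-t\A}z=(\A+\kappa)v(t)$, it follows that $\int_0^1\|e^{-t\A}z\|^2dt\le C\|z\|_{V'}^2$. Hence
\[
|(\zeta(t),z)|=\Big|\int_t^\beta\big(F(s),e^{-(s-t)\A}z\big)ds\Big|\le C\|F\|_{L^2(I;H)}\|z\|_{V'},
\]
which completes the proof of \eqref{maxreg}.

To obtain \eqref{obs}, subtract from $\zeta$ the solution with source $F$ and zero final value. Then apply \eqref{maxreg} to that solution and Theorem \ref{thm:obs} to the difference. \qed

\subsection{Proof of Lemma \ref{lem:hardy}}\label{app:hardy}

{\bf Step 1: the principal part.} We claim that
\begin{equation}\label{hardy0}
\|d^{-2}v\|\le C\big(\|Av\|+\|Bv\|\big)\qquad(v\in D(A)).
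\end{equation}
For $\sigma,R>0$ and $h\in H^2(-\sigma,R)$ we have, with an absolute constant,
\begin{equation}\label{hardy1d}
\int_0^R\frac{h(s)^2}{(s+\sigma)^4}\,ds\le C\int_{-\sigma}^R|h''|^2+\frac C{\sigma^4}\int_{-\sigma}^0h^2.
\end{equation}
Indeed, Hardy's inequality, used twice, handles $h(s)-h(0)-sh'(0)$. The affine part contributes at most $C(\sigma^{-3}h(0)^2+\sigma^{-1}h'(0)^2)$, which is controlled by the rescaled trace inequality on $(-\sigma,0)$.

Let $n\ge2$. Cover $\Sigma$ by finitely many cylinders, contained in a fixed open set $U\Subset\Omega$, in which $\omega$ is the region below a Lipschitz graph. In slightly smaller cylinders, the distance to $\omega$ of a point above the graph is comparable to its height above the graph. We apply \eqref{hardy1d} on vertical lines, with $\sigma=c\sqrt\eps$ and $c$ small enough for the segments to stay in the cylinders. In the rest of $\Omega\setminus\omega$ we have $d\ge c$, and in $\omega$ we have $d^{-2}v=Bv$. Hence
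\[
\|d^{-2}v\|\le C\big(\|D^2v\|_{L^2(U)}+\|v\|+\|Bv\|\big).
\]
Interior $H^2$ regularity \cite[Theorem 8.8]{GT} and $\|v\|_V\le C\|Av\|$ give \eqref{hardy0}.

If $n=1$, the change of variable $\xi=\int dx/a$ is uniformly bi-Lipschitz and $\partial_\xi^2v=-aAv$. We obtain \eqref{hardy0} by applying \eqref{hardy1d} in the variable $\xi$.

{\bf Step 2: the drift.} Since $b$ is only bounded, $\varphi\in D(\A^*)$ need not belong to $D(A)$. Let $\zeta\in V$ solve
\[
A\zeta+\Lambda d^{-2}\zeta=\diver(b\varphi).
\]
Testing with $d^{-2}\zeta$ gives
\[
a_0\|d^{-1}\nabla\zeta\|^2+\Lambda\|d^{-2}\zeta\|^2\le C\|d^{-1}\nabla\zeta\|\|d^{-2}\zeta\|+C\|d^{-1}\varphi\|\big(\|d^{-1}\nabla\zeta\|+\|d^{-2}\zeta\|\big).
\]
We fix $\Lambda$ large, depending only on $a_0$ and $M$. Then $\|B\zeta\|\le\|d^{-2}\zeta\|\le C\|d^{-1}\varphi\|$.

The function $v=\varphi-\zeta$ satisfies $Av=\A^*\varphi-p\varphi+\Lambda d^{-2}\zeta\in H$. By \eqref{hardy0},
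\[
\|d^{-2}\varphi\|\le C[\varphi]+C\|d^{-1}\varphi\|\le C[\varphi]+C\|d^{-2}\varphi\|^{1/2}\|\varphi\|^{1/2}.
\]
Young's inequality and \eqref{hautus} give $\|d^{-2}\varphi\|\le C[\varphi]$. Finally, testing $\A^*\varphi$ with $d^{-2}\varphi$ yields
\[
\|d^{-1}\nabla\varphi\|^2\le C\big(\|\A^*\varphi\|+\|d^{-2}\varphi\|\big)\|d^{-2}\varphi\|\le C[\varphi]^2,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}
There is a Lipschitz function $\delta$, with $a\nabla\delta$ Lipschitz, such that
\[
cd\le\delta\le Cd,\qquad|\nabla\delta|\le C,\qquad|\diver(a\nabla\delta)|\le C/d.
\]
If $n\ge2$, take the regularized distance \cite[Chapter VI, Theorem 2]{Stein} to the set $\overline\omega\times\{0\}\subset\R^{n+1}$, evaluated at $(x,\sqrt\eps)$. If $n=1$, do the same in the variable $\xi$.

Let $0<\theta<1/2$, $\rho=\delta^{-\theta}$ and $\zeta=\rho\varphi$. If $m$ is a power of $\delta$, multiplication by $m$ preserves $D(\A^*)$, and
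\[
\A^*(m\zeta)=m\A^*\zeta-2a\nabla m\cdot\nabla\zeta-\big(\diver(a\nabla m)+b\cdot\nabla m\big)\zeta.
\]
Consequently $\A^*(\rho^{\pm1}\zeta)=\rho^{\pm1}(\A^*\zeta+R_\pm)$, where Lemma \ref{lem:hardy} gives
\[
\|R_\pm\|\le C\theta\big(\|d^{-1}\nabla\zeta\|+\|d^{-2}\zeta\|\big)\le C\theta[\zeta],
\]
with $C$ independent of $\theta$.

The first equation in the lemma reads $\rho z=\A^*\zeta+R_--\rho F_1$. Testing the second with $\rho\zeta=\rho^2\varphi$ gives
\[
\big(\A^*\zeta+R_--\rho F_1,\ \A^*\zeta+R_+\big)+\|B\zeta\|^2=(F_2,\rho^2\varphi).
\]
Therefore
\[
[\zeta]^2\le C\theta[\zeta]^2+C\|\rho F_1\|[\zeta]+\|F_2\|\|\rho^2\varphi\|.
\]
We fix $\theta$ with $C\theta\le1/2$ and obtain $[\zeta]^2\le C(\|\rho F_1\|^2+\|F_2\|\|\rho^2\varphi\|)$. Since $\|\rho B\varphi\|\le[\zeta]$ and $\|\rho z\|\le C[\zeta]+\|\rho F_1\|$, the lemma follows. \qed

\end{document}
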